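# HOW MANY LINEAR FUNCTIONALS ARE NEEDED TO AGGREGATE ESTIMATORS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger's universal procedure selects one of $N$ estimators by comparing them with the data along order $N^2$ probe functions. Its $\mathbb L_p$-risk oracle inequality has leading constant $2D+1$, where $D$ bounds the dual norms of the probes. We ask how many linear functionals, fixed before the data are seen, are needed for the worst family of estimators in the Gaussian white noise and normal means models.

For $1<p<\infty$ there is a sharp threshold $D_p$, the $\ell_p$-norm of the projection of a two-way table onto its main effects. If $D<D_p$, order $N^2$ linearly independent probes are necessary. If $D>D_p$, then $N^{\max(1,2/p)+o(1)}$ suffice, and this exponent is optimal for $p\ge2$. In particular, almost linearly many functionals give leading constant 7 for every fixed $2\le p<\infty$.

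For the sup-norm, almost linearly many functionals give no constant at all, whatever the estimator. The number required for a leading constant in $[2k,2k+2)$ has the order of the largest number of edges in an $N$-vertex graph of girth greater than $2k$.

*Key words and phrases.* Aggregation, girth, hypercontractivity, lower bound, norming subspace, oracle inequalities.

## 1. Introduction

This paper concerns the amount of linear information about the data that an aggregation procedure has to use.

Let $T$ be either $[0,1]^d$ with Lebesgue measure (the *white noise model*) or a finite set of arbitrary size with counting measure (the *normal means model*). For $\psi\in\mathbb L_2(T)$ one can observe
$$\hat\ell(\psi)=\langle\psi,f\rangle+\varepsilon Z(\psi),$$
where $f\in\mathbb L_2\cap\mathbb L_p$ is unknown and $Z$ is the centered Gaussian process with covariance $\langle\psi,\psi'\rangle$. We are given a family $\mathcal F=\{f_1,\dots,f_N\}$, $N\ge2$, of estimators built from an independent sample and treated as fixed functions. The aim is an estimator $\hat f$ such that, for all $f$,
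$$\mathbb E_f\|\hat f-f\|_p\le C\min_i\|f_i-f\|_p+r_\varepsilon .\tag{1}$$

Goldenshluger (2009) obtained (1) for all $1\le p\le\infty$ with a scheme that reads the data only through the values $\hat\ell(\psi)$ on a set of *probe functions*, one for each pair of estimators. His first two examples lie at opposite extremes. With the norming functionals of the differences $f_i-f_j$ as probes, $C=3$, but order $N^2$ linearly independent functionals may be involved. With multiples of the differences themselves, $N-1$ functionals determine all the others, but for $p\ne2$ the constant depends on $\mathcal F$. We study the trade-off between these extremes. It arises whenever the validation sample must be reduced to a linear summary before it is stored or transmitted.

For $p=1$ the scheme corresponds to the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001), and related questions have been studied in density estimation. Mahalanabis and Štefankovič (2008) attain $C=3$ with $N-1$ functionals, each chosen after the previous ones have been observed. For functionals fixed in advance, the closest result known to us is that of Kamath, Pour, Regehr and Woodruff (2025). They attain $C=13$ in $\mathbb L_1$ with $O(N^{3/2}\sqrt{\ln N})$ functionals and raise the question of a nearly linear bound.

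Without noise, (1) is the instance optimality property of Cohen, Dahmen and DeVore (2009). Bourrier et al. (2014) characterize it for general model sets by a null space condition, and their Euclidean lower bound is at most linear in $N$ in our setting. Nonlinear dimension reduction in $\mathbb L_p$ [OpenAI (2026)] does not answer our question, which requires linear functionals that are controlled on the whole space.

We show that the answer depends sharply on $p$. For $1<p<\infty$ we find the exact bound on the dual norms of the probes at which their number stops being quadratic. For $2<p<\infty$ it then falls at once to $N^{1+o(1)}$. For $p=\infty$ we determine, up to a constant factor and over all estimators, the number of functionals needed for every $C\ge2$. Here the trade-off is a staircase, and no constant is attainable with $N^{1+o(1)}$ functionals.

Section 2 defines the quantities under study, and Section 3 states the main results. Section 4 treats random probes and lists what remains open. All proofs are in Section 5.

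## 2. Aggregation from a space of probes

Throughout, $1/p+1/q=1$. We assume that each $f_i$ takes finitely many values. This costs nothing essential, since approximating the $f_i$ within $\varepsilon$ changes only the remainder in (1), by $O(\varepsilon)$. Families may contain repetitions.

### 2.1. Definitions

Let $V\subset\mathbb L_2$ be a finite-dimensional space. A *$V$-estimator* is a measurable, possibly randomized, function of $\{\hat\ell(\psi),\psi\in V\}$. It need not take values in $\mathcal F$.

**Definition 1.** Fix either model. Let $m_p(N,C)$ be the least $m$ with the following property: for every family of $N$ functions and every $\varepsilon$, some $V$-estimator with $\dim V\le m$ satisfies (1), where $r_\varepsilon\to0$ as $\varepsilon\to0$. Both $V$ and $r_\varepsilon$ may depend on $\mathcal F$ and $\varepsilon$. If there is no such $m$, put $m_p(N,C)=\infty$.

Write
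$$\|g\|_V:=\max\{\langle\psi,g\rangle:\psi\in V,\ \|\psi\|_q\le1\}.$$

**Definition 2.** The space $V$ is *$D$-norming* for $\mathcal F$ if $\|f_i-f_j\|_p\le D\|f_i-f_j\|_V$ for all $i,j$. Let $d_p(N,D)$, $D\ge1$, be the least $m$ such that every family of $N$ functions has a $D$-norming space of dimension at most $m$.

In Goldenshluger's terminology, $V$ is $D$-norming exactly when it contains a $(0,p)$-good set of probes with $\mathbb L_q$-norms at most $D$. Clearly $d_p(N,D)\le N(N-1)/2$.

### 2.2. Oracle inequalities

Let $V$ be $D$-norming. For $i<j$ choose $\psi_{ij}\in V$ attaining the maximum that defines $\|f_i-f_j\|_V$. Put
$$\hat M_l:=\max_{i<j}|\hat\ell(\psi_{ij})-\langle\psi_{ij},f_l\rangle|,\qquad \sigma:=\max_{i<j}\|\psi_{ij}\|_2 .$$

**Proposition 1.** (i) *Selecting an $f_l$ with the smallest $\hat M_l$ gives* (1) *with $C=2D+1$ and $r_\varepsilon=4D\sigma\varepsilon\sqrt{\ln N}$.*

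(ii) *For $p=\infty$, the estimator $\hat f(t)=\min_l\{f_l(t)+D\hat M_l\}$ satisfies* (1) *with $C=D+1$ and $r_\varepsilon=2D\sigma\varepsilon\sqrt{\ln N}$.*

Part (i) is a form of Theorem 3 of Goldenshluger (2009), and (ii) uses the extension formula of McShane (1934). We have $\sigma\le1$ in the white noise model with $p\le2$ and in the normal means model with $p\ge2$. These are the cases in which Goldenshluger's remainder is free of the family. In them, reducing $\dim V$ does not affect the order of the remainder.

### 2.3. Two constants

For an $n\times n$ table $R$, let $\Pi R$ be its additive least squares fit,
$$(\Pi R)_{ab}=R_{a\cdot}+R_{\cdot b}-R_{\cdot\cdot},$$
where a dot denotes averaging. Using entrywise $\ell_p$-norms, define
$$D_p:=\sup_{n,\,R\ne0}\frac{\|\Pi R\|_p}{\|R\|_p},\qquad A_p:=\sup_{n,\,R\ne0}\frac{\|R-\Pi R\|_p}{\|R\|_p}.$$

Since $\Pi$ is an orthogonal projection, $D_p=D_q$, $A_p=A_q$ and $D_2=1$. Also $D_1\le3$, so the Riesz–Thorin theorem gives
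$$1\le D_p\le3^{|1-2/p|}.\tag{2}$$

For $p\in(1,\infty)\setminus\{2\}$ we have $D_p>1$. Indeed, the additive fit of the table with rows $(t,1-t)$ and $(1-t,2+t)$ is its value at $t=0$. The $p$th power of its norm has derivative $p(2^{p-1}-2)\ne0$ there.

A table with one nonzero entry has $\|R-\Pi R\|_1=4(1-1/n)^2\|R\|_1$. Together with continuity, duality and $A_p\le D_p+1\le 4$, this shows that $A_p\to4$ and $D_p\to3$ as $p\to1$ or $p\to\infty$.

The operator $I-\Pi$ centers rows and then columns, so $A_p$ is the square of the norm of the centering operator. That norm was computed by Franchetti (1990); see also Shargorodsky and Sharia (2020). We do not need its value.

## 3. Main results

Theorems 1–3 hold in each of the two models. The constants $c>0$ and $K<\infty$ do not depend on $N$, $T$, $\varepsilon$ or the family.

### 3.1. Lower bound for finite $p$

**Theorem 1.** *Let $1<p<\infty$.*

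(i) *If $1\le D<D_p$, then $d_p(N,D)\ge c(p,D)N^2$.*

(ii) *If $1\le C<A_p$, then $m_p(N,C)\ge c(p,C)N^2$.*

(iii) *For all $D,C\ge1$, we have $d_p(N,D)\ge c(p,D)N$ and $m_p(N,C)\ge c(p,C)N$.*

**Remark 1.** By (i) with $D=1$, no choice of probes of unit dual norm avoids quadratically many functionals when $p\ne2$. If $p$ is large or close to 1, then $A_p>3$. In that case (ii) shows that no estimator of any form attains the constant 3 with $o(N^2)$ functionals, however slowly its remainder tends to zero.

### 3.2. Sharpness of the threshold

The next theorem is the main technical result of the paper.

**Theorem 2.** *Let $1<p<\infty$, $D>D_p$ and $\gamma>0$. Then*
$$d_p(N,D)\le K(p,D,\gamma)\,N^{\max(1,2/p)+\gamma}.$$

For $2<p<\infty$, Theorems 1 and 2 give
$$\lim_{N\to\infty}\frac{\ln d_p(N,D)}{\ln N}=\begin{cases}2,&1\le D<D_p,\\ 1,&D>D_p.\end{cases}$$
By (2), the value $D=3$ is admissible in Theorem 2 for every $1<p<\infty$. Proposition 1 then yields the following.

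**Corollary 1.** *Let $\gamma>0$. In the normal means model with $2\le p<\infty$, every family admits a selection rule that uses at most $K(p,\gamma)N^{1+\gamma}$ linear functionals and satisfies*
$$\mathbb E_f\|\hat f-f\|_p\le7\min_i\|f_i-f\|_p+12\,\varepsilon\sqrt{\ln N}$$
*for all $f$ and $\varepsilon$. In the white noise model with $1<p\le2$, the same holds with $K(p,\gamma)N^{2/p+\gamma}$ functionals. The rule does not depend on $\varepsilon$.*

**Remark 2.** The seminorm $\|\cdot\|_V$ is the norm of a quotient space. Theorem 2 therefore says that, for $2\le p<\infty$ and $D>D_p$, any $N$ points of $\ell_p^n$ keep their distances within the factor $D$ in some quotient of dimension $N^{1+o(1)}$. The constants in the proof are very large, and we make no claim of practicality.

### 3.3. The sup-norm

Let $\mathrm{ex}_k(N)$ be the largest number of edges in a simple graph with $N$ vertices and no cycle of length at most $2k$.

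**Theorem 3.** *Let $k\ge1$ be an integer. If $2k\le C<2k+2$, then*
$$\frac12\left[\frac{2k+2-C}{(2k+2)(C+1)}\right]^2\mathrm{ex}_k(N)\le m_\infty(N,C)\le\mathrm{ex}_k(N).$$
*In the normal means model, the upper bound is attained with $r_\varepsilon=(4k-2)\varepsilon\sqrt{\ln N}$. If $2k-1\le D<2k+1$, then*
$$c(k,D)\,\mathrm{ex}_k(N)\le d_\infty(N,D)\le\mathrm{ex}_k(N).$$

**Remark 3.** It is classical that $c_kN^{1+1/(2k-1)}\le\mathrm{ex}_k(N)\le KN^{1+1/k}$, and that the upper bound has the right order for $k=1,2,3,5$; see Füredi and Simonovits (2013). Hence:

| Leading constant $C$ | Order of $m_\infty(N,C)$ |
|---|---|
| $2\le C<4$ | $N^2$ |
| $4\le C<6$ | $N^{3/2}$ |
| $6\le C<8$ | $N^{4/3}$ |
| $10\le C<12$ | $N^{6/5}$ |

The statement that $m_\infty(N,2k)$ has order $N^{1+1/k}$ for all $k$ is equivalent to Erdős's girth conjecture. Regardless of that conjecture, every fixed $C$ requires order $N^{1+c(C)}$ functionals at least. Thus Corollary 1 fails at $p=\infty$ with any constant in place of 7.

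## 4. Random probes and open questions

### 4.1. Random probes

One might hope to escape the lower bounds by random projections. They can help only at the expense of the remainder.

**Theorem 4.** *Let $m\ge1$ and $\varepsilon>0$. In each case below there is a family of $N$ functions with the following property. If $V$ is a random space of dimension at most $m$, drawn independently of the data, then a $V$-estimator can satisfy* (1) *only with the stated remainder.*

(i) *In the normal means model with $p=\infty$, an integer $k\ge1$ and $1\le C<2k+2$:* $\ r_\varepsilon\ge c(k,C)\,\varepsilon\sqrt{\mathrm{ex}_k(N)/m}$.

(ii) *In the white noise model with $1<p<\infty$ and $1\le C<A_p$:* $\ r_\varepsilon\ge c(p,C)\,\varepsilon N/\sqrt m$.

In these cases, if the remainder is to be of order $\varepsilon\sqrt{\ln N}$, randomization weakens the lower bounds of Section 3 by at most a factor of order $\ln N$.

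### 4.2. What is not settled

For $1<p<2$ and $D>D_p$, we do not know whether the exponent $2/p$ can be replaced by 1. The critical value $D=D_p$ is not covered.

For finite $p$, our threshold is exact in terms of $D$. In terms of the leading constant of an arbitrary estimator, we have shown only that the quadratic regime ends somewhere in $[A_p,\,2D_p+1]$.

## 5. Proofs

In each proof, all the given functions are constant on the cells of a finite partition of $T$. In the upper bounds we construct probes that are constant on the same cells. In the deterministic lower bounds we may average every probe over the cells. This preserves its action on such functions and increases neither its $\mathbb L_q$-norm nor $\dim V$. We therefore treat $T$ as a finite set with positive weights.

### 5.1. Proof of Proposition 1

Put $\xi=\max_{i<j}|Z(\psi_{ij})|$, so that $\mathbb E\xi\le2\sigma\sqrt{\ln N}$. For all $i,l$,
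$$\|f_i-f_l\|_p\le D(\hat M_i+\hat M_l),\qquad \hat M_l\le\|f-f_l\|_p+\varepsilon\xi .$$
In case (i), the first inequality gives $\|\hat f-f_l\|_p\le2D\hat M_l$. In case (ii), it gives $f_i+D\hat M_i\ge f_l-D\hat M_l$ for every $i$, and hence $\|\hat f-f_l\|_\infty\le D\hat M_l$. The second inequality and the triangle inequality finish both cases. $\square$

### 5.2. Proofs of Theorems 1 and 3

The following lemma combines a trace bound with the null space argument used for instance optimality.

**Lemma 1.** *Let $E$ be a nonempty set of pairs $e=(a,b)$ of indices. Suppose that $z_e:=f_b-f_a=R_e+H_e$, where*
$$\|z_e\|_p\ge\zeta,\qquad\|R_e\|_p\le\rho,\qquad\|H_e\|_p\ge h,$$
*and that, for all real coefficients $c_e$,*
$$\Big\|\sum_ec_eH_e\Big\|_p\le B\Big(\sum_ec_e^2\Big)^{1/2}.\tag{3}$$
*Then*
$$d_p(N,D)\ge|E|\left[\frac{(\zeta-D\rho)_+}{BD}\right]^2,\qquad m_p(N,C)\ge|E|\left[\frac{(h-C\rho)_+}{B(C+1)}\right]^2.$$

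*Proof.* Let $\dim V\le m$ and $\eta=B\sqrt{m/|E|}$. Choose $\psi_e\in V$ with $\|\psi_e\|_q\le1$ and $\langle\psi_e,H_e\rangle=\|H_e\|_V$.

The matrix $(\langle\psi_e,H_{e'}\rangle)$ has rank at most $m$. By (3), each of its rows has Euclidean norm at most $B$. Its trace is at most $\sqrt m$ times its Frobenius norm, hence at most $B\sqrt{m|E|}$. So $\|H_e\|_V\le\eta$ for some $e=(a,b)$. Then $\|z_e\|_V\le\rho+\eta$, which gives the first bound.

By duality there is a function $H$, annihilated by $V$, with $\|H-H_e\|_p\le\eta$. The two signals
$$f^\pm=\tfrac12(f_a+f_b)\pm\tfrac12H$$
give the same law to the observed functionals. They are at least $h-\eta$ apart, so any $V$-estimator has risk at least $(h-\eta)/2$ at one of them. Each is within $(\rho+\eta)/2$ of $\mathcal F$. Therefore (1) forces
$$2r_\varepsilon\ge h-C\rho-(C+1)\eta .$$
Letting $\varepsilon\to0$ gives the second bound. $\square$

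*Proof of Theorem 1.* Fix an $n\times n$ table $R$ with $\|\Pi R\|_p>D\|R\|_p$ in case (i), or with $\|R-\Pi R\|_p>C\|R\|_p$ in case (ii). Write $(\Pi R)_{uv}=\alpha(u)+\beta(v)$.

Let $M=\lfloor N/2\rfloor$, and give $T=\{1,\dots,n\}^{2M}$ the uniform probability, with coordinates $\omega_1,\dots,\omega_{2M}$. In the white noise model, the points of $T$ are cells of equal measure. Passing to counting measure multiplies all $p$-norms by one factor and does not change the bounds of Lemma 1.

For $a\le M<b\le 2M$ put
$$f_a=-\alpha(\omega_a),\quad f_b=\beta(\omega_b),\quad R_e=R_{\omega_a\omega_b},\quad H_e=(\Pi R-R)_{\omega_a\omega_b}.$$
Let $E$ consist of all $M^2$ such pairs.

The table $\Pi R-R$ is a finite sum of products $\varphi(u)\chi(v)$ of centered functions. Hence the $H_e$ are orthogonal, which gives (3) for $p\le2$. For $p>2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_aX_a\|_p^2\le K\sum_a\|X_a\|_p^2$ for independent centered variables. Apply it first conditionally on $(\omega_b)_{b>M}$, then use Minkowski's inequality, and apply it again:
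$$\Big\|\sum_{a,b}c_{ab}\varphi(\omega_a)\chi(\omega_b)\Big\|_p^2\le K\sum_a\Big\|\sum_bc_{ab}\chi(\omega_b)\Big\|_p^2\le K'\sum_{a,b}c_{ab}^2 .$$
Thus $\zeta,\rho,h,B$ depend only on $R$ and $p$, and Lemma 1 proves (i) and (ii).

For (iii), take the zero function and $N-1$ independent Rademacher functions. Pair zero with each of the others, and let $R_e=0$. Condition (3) is Khintchine's inequality. $\square$

*Proof of Theorem 3.* We begin with the lower bounds. Graphs of large girth are a standard obstruction in metric embedding [Matoušek (1996)]; here we use them to construct a family satisfying Lemma 1.

Every graph has a bipartite subgraph containing at least half of its edges. So there is a graph $G$ on $N$ vertices, with no cycle shorter than $2k+2$, whose edge set satisfies $|E|\ge\mathrm{ex}_k(N)/2$. Orient the edges arbitrarily and take $T=E$. For a vertex $v$ and an edge $e=(a,b)$, define
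$$f_v(e)=\min\{\mathrm{dist}_{G-e}(a,v),\,2k+1\}.$$
The girth condition gives $z_e(e)=2k+1$. If $e'\ne e$, the ends of $e$ are adjacent in $G-e'$, so $|z_e(e')|\le1$.

With $H_e=(2k+2)\mathbf 1_{\{e\}}$, Lemma 1 applies with $\zeta=2k+1$, $\rho=1$ and $h=B=2k+2$. This proves both lower bounds.

For the upper bounds we combine the greedy spanner construction of Althöfer et al. (1993), run in reverse order, with the triangle argument of Kamath et al. (2025), extended to cycles. Given any family, list the pairs $e$ with $z_e\ne0$ in nonincreasing order of $\|z_e\|_\infty$. Keep $e$ if every probe $\psi$ chosen so far satisfies
$$|\langle\psi,z_e\rangle|<\|z_e\|_\infty/(2k-1).$$
When $e$ is kept, add a probe $\psi_e$ with $\|\psi_e\|_1=1$ and $\langle\psi_e,z_e\rangle=\|z_e\|_\infty$. The chosen probes span a $(2k-1)$-norming space.

Suppose the kept pairs contain a cycle of length at most $2k$, and let $e$ be its earliest pair. Summing over the other pairs $e'$ of the cycle gives
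$$\|z_e\|_\infty\le\sum_{e'}|\langle\psi_e,z_{e'}\rangle|<\sum_{e'}\frac{\|z_{e'}\|_\infty}{2k-1}\le\|z_e\|_\infty,$$
a contradiction. Hence at most $\mathrm{ex}_k(N)$ pairs are kept. Proposition 1(ii) completes the proof. $\square$

### 5.3. Proof of Theorem 2

We attach a small space of probes to each estimator, so that the sum of the spaces attached to $f_i$ and $f_j$ norms $f_i-f_j$. Lemmas 2–5 achieve this for a fixed fraction of the pairs, measured by any hypercontractive distribution on pairs. Lemma 6 finds such a distribution on every sufficiently dense graph and iterates. Finally we remove a restriction on the sizes of the differences.

Fix $s$ with
$$1<s<\min(2,\,1+2/q),\qquad\text{and put }\ \tau:=1/(s-1).$$
Then $2\tau>\max(2,q)$. Constants may depend on $p,D,s,\gamma$ and on the parameters named in each lemma, but never on $n$.

Let $(I,J)$ be a pair of random variables, each taking at most $n$ values, all with positive probability. Write $|\xi|_r=(\mathbb E|\xi|^r)^{1/r}$ for functions $\xi$ of $(I,J)$. Call the pair *regular* if
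$$\mathbb E\,\varphi(I)\chi(J)\le|\varphi(I)|_s\,|\chi(J)|_s\quad\text{for all }\varphi,\chi.\tag{4}$$
In Lemmas 2–5 the pair is assumed regular.

Put $P\chi(i)=\mathbb E[\chi(J)\mid I=i]$ and $P^*\varphi(j)=\mathbb E[\varphi(I)\mid J=j]$. The exponent conjugate to $s$ is $\tau s$, so (4) says that $|P\chi|_{\tau s}\le|\chi|_s$. Applying this to $|\chi|^{r/s}$ and using Jensen's inequality, we get
$$|P\chi|_{\tau r}\le|\chi|_r,\qquad r\ge s.\tag{5}$$
The same holds for $P^*$.

**Lemma 2.** *If $z=x(I)+y(J)$ and $\mathbb Ex(I)=0$, then $|x|_p+|y|_p\le K|z|_p$.*

*Proof.* Insert $1+t\varphi$ and $1+t\chi$ into (4), with $\varphi,\chi$ centered and of unit variance. Comparing terms of order $t^2$ gives $\mathbb E\varphi\chi\le s-1$; compare Ahlswede and Gács (1976).

Thus $(PP^*)^k-\mathbb E$ has norm at most $(s-1)^{2k}$ on $\mathbb L_2$, and at most 2 on $\mathbb L_1$ and $\mathbb L_\infty$. By interpolation, its norm on $\mathbb L_p$ is at most $1/2$ for some $k=k(p,s)$. Moreover,
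$$x-PP^*x=\mathbb E[z\mid I]-P\,\mathbb E[z\mid J]$$
has norm at most $2|z|_p$. Telescoping gives $|x|_p\le2k|z|_p+|x|_p/2$. Finally, $|y|_p\le|x|_p+|z|_p$. $\square$

The next lemma uses the principle that strong expansion of small sets leaves few large eigenvalues; compare Arora, Barak and Steurer (2010).

**Lemma 3.** *For every integer $k\ge1$ and every $\delta>0$, there is a space $W$ of functions of $I$ with the following properties. It contains the constants, $\dim W\le Kn^\gamma$, and every product $(P\chi_1)\cdots(P\chi_k)$ with $|\chi_l|\le1$ is within $\delta$ of $W$ in $|\cdot|_q$. The same holds for $P^*$, with a space $W'$ of functions of $J$.*

*Proof.* For $0<\lambda<1$, let $W_\lambda$ be spanned by the eigenfunctions of $PP^*$ with eigenvalue at least $\lambda^2$. It contains the constants. For any integer $j\ge1$, each $w\in W_\lambda$ equals $(PP^*)^j\tilde w$ with $|\tilde w|_2\le\lambda^{-2j}|w|_2$. By (5),
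$$|w|_{r_j}\le\lambda^{-2j}|w|_2,\qquad r_j:=2\tau^{2j}.\tag{6}$$

Let $\pi_i=\mathbb P(I=i)$. Since $\pi_i^{1/r_j}|w(i)|\le|w|_{r_j}$,
$$\dim W_\lambda=\sum_i\pi_i\max_{w\in W_\lambda,\,|w|_2=1}w(i)^2\le\lambda^{-4j}\sum_i\pi_i^{1-2/r_j}\le\lambda^{-4j}n^{2/r_j}.$$
Taking $j$ large gives $\dim W_\lambda\le K(\lambda)n^{\gamma/k}$.

Fix $r$ with $\max(2,q)<r<2\tau$. Let $|\chi|\le1$, and let $w$ be the orthogonal projection of $P\chi$ onto $W_\lambda$. By the singular value decomposition, $P\chi-w=P\chi'$ with $|\chi'|_2\le1$ and $|P\chi'|_2\le\lambda$. Also $|P\chi'|_{2\tau}\le1$ by (5). Hölder's inequality therefore gives
$$|P\chi-w|_r\le\lambda^\theta$$
for some $\theta=\theta(r,s)>0$.

Approximate each $P\chi_l$ in this way by $w_l\in W_{\lambda_l}$, and write
$$\prod_lP\chi_l-\prod_lw_l=\sum_{l=1}^kw_1\cdots w_{l-1}\,(P\chi_l-w_l)\prod_{l'>l}P\chi_{l'} .$$
Because $r>q$, Hölder's inequality and (6) bound the $q$-norm of the $l$th term by $K(\lambda_1,\dots,\lambda_{l-1})\lambda_l^\theta$. Choose $\lambda_1,\dots,\lambda_k$ successively so that each bound is at most $\delta/k$. These choices do not depend on $n$ or on the $\chi_l$. Let $W$ be the span of all products $w_1\cdots w_k$ with $w_l\in W_{\lambda_l}$. $\square$

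Let $\mathcal U(W,W')$ be the span of the functions $\varphi(i)w'(j)$ and $w(i)\chi(j)$, where $w\in W$, $w'\in W'$, and $\varphi,\chi$ are arbitrary.

The constant $D_p$ enters in the next lemma. Its proof uses an entropy decrement argument of the kind found in Tao (2006) and Raghavendra and Tan (2012).

**Lemma 4.** *For every $\delta>0$ there are spaces $W,W'$ of dimension at most $Kn^\gamma$ with the following property. For all $x,y$, with $z=x(I)+y(J)$ and $\Sigma=|x|_p^p+|y|_p^p$, some $u\in\mathcal U(W,W')$ satisfies*
$$\mathbb E\,uz\ge|z|_p^p-\delta\Sigma,\qquad|u|_q^q\le D_p^q|z|_p^p+\delta\Sigma .$$

*Proof.* Put $\phi(v)=|v|^{p-1}\operatorname{sign}v$.

*Step 1: finitely many values.* Fix a finite set $A\subset\mathbb R$ and $\eta>0$. We find $W,W'$, containing the constants, such that for all $A$-valued $x,y$ there are a function $\bar u$ and an element $u\in\mathcal U(W,W')$ with
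$$\begin{gathered}\mathbb E\,\bar uz\ge|z|_p^p-\eta,\qquad|\bar u|_q^q\le D_p^q|z|_p^p+\eta,\\ |u-\bar u|_q\le\eta,\qquad|\bar u|\le3(\max|x|+\max|y|)^{p-1}.\end{gathered}\tag{7}$$

Write $X=x(I)$ and $Y=y(J)$. We define random labels $L_k,L_k'$. Given $(I,J)$, they are independent, with laws $\Lambda_k(\cdot\mid I)$ and $\Lambda_k'(\cdot\mid J)$. For $k=0$ both labels are constant. Recursively, let
$$\begin{aligned}\Lambda_{k+1}(\ell,b,\ell'\mid i)&=\Lambda_k(\ell\mid i)\;P\big[\mathbf 1_{\{y=b\}}\Lambda'_k(\ell'\mid\cdot)\big](i),\\ \Lambda'_{k+1}(\ell',a,\ell\mid j)&=\Lambda'_k(\ell'\mid j)\;P^*\big[\mathbf 1_{\{x=a\}}\Lambda_k(\ell\mid\cdot)\big](j).\end{aligned}$$
These are the conditional laws of $(L_k,Y,L_k')$ given $I$, and of $(L'_k,X,L_k)$ given $J$. The number of labels is bounded in terms of $k$ and $|A|$. Each $\Lambda_k(\ell\mid\cdot)$ is a product of $k$ functions $P\chi$ with $0\le\chi\le1$, and similarly for $\Lambda_k'$ with $P^*$.

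Let $\mathsf H$ denote entropy, and put $h_k=\mathsf H(X\mid L_k)+\mathsf H(Y\mid L_k')$. Then $0\le h_k\le2\ln|A|$ and
$$h_{k+1}=\mathsf H(X\mid Y,L_k,L'_k)+\mathsf H(Y\mid X,L_k,L_k').$$
For any $k_0$, some $k<k_0$ satisfies $h_k-h_{k+1}\le2\ln|A|/k_0$. Fix this $k$ and drop it from the labels and their laws.

Compare the law of $(X,Y,L,L')$ with
$$\mathbb Q(a,b,\ell,\ell')=\mathbb P(L=\ell,L'=\ell')\,\mathbb P(X=a\mid L=\ell)\,\mathbb P(Y=b\mid L'=\ell'),$$
discarding labels of probability zero. The Kullback–Leibler divergence of the true law from $\mathbb Q$ equals
$$[\mathsf H(X\mid L)-\mathsf H(X\mid Y,L,L')]+[\mathsf H(Y\mid L')-\mathsf H(Y\mid L,L')],$$
which is at most $h_k-h_{k+1}$. By Pinsker's inequality, the total variation distance between the two laws is at most $(\ln|A|/k_0)^{1/2}$.

Under $\mathbb Q$, the variables $X$ and $Y$ are independent given the labels. Let
$$U=F_1(X,L')+F_2(Y,L)-F_3(L,L')$$
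be the additive fit of $\phi(X+Y)$ for this conditional product law. Here $F_1$ averages $\phi(X+Y)$ over $Y$, $F_2$ averages it over $X$, and $F_3$ averages it over both. Each is bounded by $(\max|x|+\max|y|)^{p-1}$.

The additive fit has $\mathbb L_q$-norm at most $D_q=D_p$ for every product of two finite probability spaces. For rational weights this follows by repeating rows and columns, and the general case follows by continuity. The fit is an orthogonal projection that fixes $X+Y$. Hence
$$\mathbb E_{\mathbb Q}\,U\cdot(X+Y)=\mathbb E_{\mathbb Q}|X+Y|^p,\qquad\mathbb E_{\mathbb Q}|U|^q\le D_p^q\,\mathbb E_{\mathbb Q}|X+Y|^p .$$
All the integrands are bounded in terms of $A$ and $p$. For $k_0=k_0(A,p,\eta)$ large enough, both relations hold under the true law with error at most $\eta$.

By Jensen's inequality, $\bar u=\mathbb E[U\mid I,J]$ has the three properties required of it in (7). Explicitly,
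$$\bar u(i,j)=\sum_{\ell'}F_1(x(i),\ell')\Lambda'(\ell'\mid j)+\sum_\ell\Lambda(\ell\mid i)\Big\{F_2(y(j),\ell)-\sum_{\ell'}F_3(\ell,\ell')\Lambda'(\ell'\mid j)\Big\}.$$

Apply Lemma 3 with $k_0$ factors, padding shorter products with the constant 1. In the first sum, replace $\Lambda'(\ell'\mid\cdot)$ by its approximation in $W'$. In the second, replace $\Lambda(\ell\mid\cdot)$ by its approximation in $W$. The result $u$ lies in $\mathcal U(W,W')$.

The number of terms and the remaining factors are bounded in terms of $A,p,k_0$. Sufficient accuracy in Lemma 3 therefore gives $|u-\bar u|_q\le\eta$. The spaces $W,W'$ do not depend on $x,y$.

*Step 2: arbitrary values.* By homogeneity we may assume $\Sigma=1$. Fix $\eta\in(0,1)$. Among the numbers $\eta^{-l}$, $0\le l<\lceil\eta^{-p}\rceil$, there is one, $M$, such that
$$\mathbb E|x|^p\mathbf 1_{\{M<|x|\le M/\eta\}}+\mathbb E|y|^p\mathbf 1_{\{M<|y|\le M/\eta\}}\le\eta^p .$$
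Round $x\mathbf 1_{\{|x|\le M\}}$ and $y\mathbf 1_{\{|y|\le M\}}$ toward zero to multiples of $\eta$, and let $z_0$ be the sum of the rounded functions. Put
$$z_1=x\mathbf 1_{\{|x|>M/\eta\}},\qquad z_2=y\mathbf 1_{\{|y|>M/\eta\}}.$$
Then $|z-z_0-z_1-z_2|_p\le4\eta$.

The rounded functions take values in a finite set depending only on $\eta$ and $p$. Step 1 supplies $W,W'$, and functions $\bar u_0,u_0$ satisfying (7) for $z_0$. Set $u_1=\phi(z_1)$, $u_2=\phi(z_2)$ and $u=u_0+u_1+u_2$. Since $W$ and $W'$ contain the constants, $u\in\mathcal U(W,W')$.

We show that the three pieces have almost disjoint supports. Let $S=\{z_1\ne0\}\cup\{z_2\ne0\}$, so that $\mathbb P(S)\le(\eta/M)^p$. Partition the probability space into
$$\Omega_0=S^c,\qquad\Omega_1=S\cap\{|z_1|\ge|z_2|\},\qquad\Omega_2=S\setminus\Omega_1 .$$
From $|z_0|\le2M$ and (7),
$$|z_0\mathbf 1_S|_p\le2\eta,\qquad|u_0\mathbf 1_S|_q\le\eta+3(2\eta)^{p-1}.$$
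For $l=1,2$, regularity and Hölder's inequality give
$$|u_l\mathbf 1_{\Omega_l^c}|_q^q=|z_l\mathbf 1_{\Omega_l^c}|_p^p\le\mathbb E|z_1|^{p/2}|z_2|^{p/2}\le\mathbb P(S)^{2/s-1}\le\eta^{p(2/s-1)} .$$

Thus replacing $z_l$ and $u_l$ by their restrictions to $\Omega_l$ changes them by $o(1)$, in $|\cdot|_p$ and $|\cdot|_q$ respectively. Here $o(1)$ tends to zero with $\eta$ at a rate depending only on $p$ and $s$. All the norms $|z_l|_p$ and $|u_l|_q$ are bounded in terms of $p$. Since $D_p\ge1$, it follows that
$$\begin{aligned}|z|_p^p&=\sum_l|z_l|_p^p+o(1),\\ \mathbb E\,uz&=\sum_l\mathbb E\,u_lz_l+o(1)\ge\sum_l|z_l|_p^p-o(1),\\ |u|_q^q&=\sum_l|u_l|_q^q+o(1)\le D_p^q\sum_l|z_l|_p^p+o(1).\end{aligned}$$
Taking $\eta$ small proves the lemma. $\square$

**Lemma 5.** *Let functions $g_i,g_j'\in\mathbb L_p(T)$ be attached to the values of $I$ and $J$. Suppose that $z=g_I-g'_J$ satisfies $1/2\le\|z\|_p\le4$ almost surely. Then there are spaces $V_i,V_j'\subset\mathbb L_q(T)$, each of dimension at most $Kn^\gamma$, such that the event*
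$$\mathcal E=\{\|z\|_p\le D\|z\|_{V_I+V'_J}\}$$
*has probability at least $c>0$.*

*Proof.* Take $W,W'$ from Lemma 4, with bases $(w_l)$ and $(w_l')$. For each $t\in T$, apply that lemma to
$$x(i)=g_i(t)-\mathbb Eg_I(t),\qquad y(j)=\mathbb Eg_I(t)-g'_j(t).$$
Write the resulting element of $\mathcal U(W,W')$ as
$$\psi_{ij}(t)=\sum_l\alpha_{il}(t)w_l'(j)+\sum_lw_l(i)\beta_{jl}(t).$$
Let $V_i=\operatorname{span}_l\alpha_{il}$ and $V'_j=\operatorname{span}_l\beta_{jl}$. Since the bases do not depend on $t$, we have $\psi_{ij}\in V_i+V_j'$.

Put $\mu=\mathbb E\|z\|_p^p$ and integrate the inequalities of Lemma 4 over $t$. By Lemma 2, the integral of $\Sigma$ is at most $K\mu$. So, for any prescribed $\delta>0$, we can arrange that
$$\mathbb E\langle\psi_{IJ},z\rangle\ge(1-\delta)\mu,\qquad\mathbb E\|\psi_{IJ}\|_q^q\le(D_p^q+\delta)\mu .$$
On the other hand,
$$\langle\psi_{IJ},z\rangle\le\|\psi_{IJ}\|_q\big(\|z\|_p/D+4\cdot\mathbf 1_{\mathcal E}\big).$$
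Hölder's inequality and $\mu^{1/p}\ge1/2$ now give
$$8\,\mathbb P(\mathcal E)^{1/p}\ge\frac{1-\delta}{(D_p^q+\delta)^{1/q}}-\frac1D .$$
Since $D>D_p$, the right-hand side is positive for small $\delta$. $\square$

**Lemma 6.** *Consider a bipartite graph with at most $n\ge2$ vertices on each side, and a function in $\mathbb L_p(T)$ attached to each vertex. Suppose the difference $z_e$ along every edge satisfies $1/2\le\|z_e\|_p\le4$. Then some space $V$ of dimension at most $Kn^{3-s+\gamma}\ln n$ satisfies $\|z_e\|_p\le D\|z_e\|_V$ for all edges $e$.*

*Proof.* We enlarge $V$ in stages, deleting edges once they satisfy the inequality. Let $E$ be the set of remaining edges. If $|E|\le n^{3-s}$, add one norming functional for each of them and stop.

Otherwise put $\Delta=|E|/n>1$. Split the vertices into copies that carry the same function and share out its edges. This can be done so that all degrees are at most $\lceil\Delta\rceil\le2\Delta$ and each side has at most $2n$ vertices.

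*A regular pair.* Let nonnegative vectors $a,b$ attain
$$\Gamma=\max\Big\{\sum_{(i,j)\in E}a_ib_j:\ \sum_ia_i^s=\sum_jb_j^s=1\Big\}.$$
Constant vectors show that $\Gamma\ge\Delta n^{1-2/s}/4$. Define
$$\mathbb P(I=i,J=j)=a_ib_j/\Gamma,\qquad(i,j)\in E.$$
The equality case of Hölder's inequality gives $\sum_{j:(i,j)\in E}b_j=\Gamma a_i^{s-1}$. Hence $\mathbb P(I=i)=a_i^s$, and likewise $\mathbb P(J=j)=b_j^s$. Applying the definition of $\Gamma$ to the vectors $(a_i|\varphi(i)|)$ and $(b_j|\chi(j)|)$ yields (4).

Lemma 5 now gives spaces $V_i,V'_j$ and a set $E'\subset E$ with $\sum_{E'}a_ib_j\ge c\Gamma$. Each edge $(i,j)\in E'$ is normed within the factor $D$ by $V_i+V_j'$.

*A dense part of $E'$.* Let $k$ be the largest minimum degree of a nonempty subgraph of $E'$. Repeatedly remove a vertex of degree at most $k$, assigning its remaining edges to it. This splits $E'$ into two parts, according to the side of the vertex to which an edge is assigned.

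The zero–one matrix of each part has line sums at most $k$ in one direction and at most $2\Delta$ in the other. Its $\ell_2\to\ell_2$ norm is at most $\sqrt{2k\Delta}$ by Schur's test, and its $\ell_1\to\ell_\infty$ norm is at most 1. By the Riesz–Thorin theorem, its norm as a bilinear form on $\ell_s\times\ell_s$ is at most $(2k\Delta)^{1-1/s}$. Therefore
$$c\,\Delta n^{1-2/s}/4\le c\Gamma\le2(2k\Delta)^{1-1/s}.$$
Solving for $k$, and using $\tau>1$ and $|E|>n^{3-s}$, we obtain
$$k\ge c'(\Delta n^{s-2})^\tau=c'\big(|E|/n^{3-s}\big)^\tau\ge c'|E|/n^{3-s}.$$

*Counting dimensions.* Take a subgraph of $E'$ with minimum degree $k$, and let $v$ be its number of vertices. Add their $v$ spaces to $V$ and delete its edges, of which there are at least $kv/2$. The increase in dimension per deleted edge is at most $Kn^{3-s+\gamma}/|E|$.

Undo the splitting and repeat. Over all stages, the increase is at most $Kn^{3-s+\gamma}\sum_{l\le n^2}l^{-1}$. $\square$

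*Proof of Theorem 2.* It remains to handle differences of unequal sizes. We use the standard device of nested nets; see, for example, Har-Peled and Mendel (2006). We may assume that the $f_i$ are distinct. Choose $D_1\in(D_p,D)$ and $\eta\in(0,1/8]$ such that
$$(1-4\eta)/D_1-4\eta\ge1/D.$$

Put $X_l=\mathcal F$ for all sufficiently negative integers $l$. Recursively, let $X_{l+1}$ be a maximal subset of $X_l$ whose pairwise distances are at least $\eta2^{l+1}$. Every $f_i$ is then within $2\eta2^l$ of $X_l$.

Let $G_l$ be the graph joining two points of $X_l$ when their distance lies in $[2^{l-1},2^{l+2}]$, with isolated vertices removed. Fix an integer $b$ with $\eta2^b>8$. Two vertices of $G_l$ that belong to $X_{l+b}$ are not adjacent and have no common neighbor. Hence $G_l$ has at most $2|X_l\setminus X_{l+b}|$ vertices, and all the graphs together have at most $2bN$.

Multiply the functions in $G_l$ by $2^{-l}$, take the disjoint union over $l$, and pass to the bipartite double cover. Lemma 6, with $D_1$ in place of $D$, gives a space $V$ of dimension at most $KN^{3-s+\gamma}\ln N$. It norms every edge of every $G_l$ within the factor $D_1$.

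Now let $z=f_i-f_j$ with $2^l\le\|z\|_p<2^{l+1}$. Replacing $f_i$ and $f_j$ by their nearest points in $X_l$ gives a difference $z'$ with $\|z-z'\|_p\le4\eta2^l$. This difference belongs to an edge of $G_l$. Therefore
$$\|z\|_V\ge\frac{\|z'\|_p}{D_1}-4\eta\|z\|_p\ge\Big(\frac{1-4\eta}{D_1}-4\eta\Big)\|z\|_p\ge\frac{\|z\|_p}D .$$

As $s$ increases to $\min(2,1+2/q)$, the exponent $3-s$ decreases to $\max(1,2/p)$. Since $\gamma>0$ was arbitrary, the theorem follows. $\square$

### 5.4. Proof of Theorem 4

For (i) use the family from the proof of Theorem 3, and for (ii) the family from the proof of Theorem 1(ii). In both, $h>C\rho$, and the $H_e$ are orthogonal with a common $\mathbb L_2$-norm $\beta$. The numbers $h,\rho,\beta$ do not depend on $N$.

Multiply the family by $\lambda>0$, and consider the signals
$$f_e^\pm=\frac\lambda2(f_a+f_b\pm H_e),\qquad e=(a,b)\in E.$$
Each is within $\lambda\rho/2$ of the scaled family.

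Let $Q_V$ be the orthogonal projection onto $V$. Given $V$, the laws of the observations under $f_e^+$ and $f_e^-$ are within $\lambda\|Q_VH_e\|_2/(2\varepsilon)$ in total variation. Orthogonality gives $\sum_e\|Q_VH_e\|_2^2\le\beta^2m$. So the average of this distance over $e$ and $V$ is at most
$$\theta=\frac{\lambda\beta}{2\varepsilon}\sqrt{m/|E|}.$$

By the two-point bound, the risk averaged over all these signals is at least $\lambda h(1-\theta)/2$. Choose $\lambda$ so that $\theta=(h-C\rho)/(2h)$. Then (1) implies
$$r_\varepsilon\ge\frac\lambda2\big[h(1-\theta)-C\rho\big]=\frac{(h-C\rho)^2}{4h\beta}\,\varepsilon\sqrt{|E|/m}.$$
Finally, $|E|\ge\mathrm{ex}_k(N)/2$ in case (i), and $|E|=\lfloor N/2\rfloor^2$ in case (ii). $\square$
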